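\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Linear Schemes Are Insufficient for\\ Multi-Message Private Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-message private computation (MM-PC), a user retrieves $P$ linear combinations of $K$ files over $\F$ from $N$ replicated, non-colluding servers, none of which may learn the coefficients. We show that when every linear combination is a possible request, linear schemes do not in general achieve the capacity. Let $m=K-P$, and measure a scheme by the number of files' worth of download that it saves relative to downloading everything. A linear scheme saves at most $\frac{(N-1)m(m+1)}{2(P+N-1)}+\frac{N}{q-1}$ files. We construct a nonlinear scheme that saves $\Omega(m(m/K)^{3/4})$ files with two servers. For every $\epsilon>0$, it saves $\Omega(m(m/K)^{\epsilon})$ files with a constant number of servers, whereas no scheme saves more than $m$. The constants depend only on $\epsilon$ and the characteristic. The scheme has one round, perfect privacy and vanishing error. Hence, for every finite field and every $N\ge2$, the capacity exceeds the linear capacity when $m/K$ is a sufficiently small positive constant and $K$ is large. Over $\mathbb{F}_{256}$, a gap already occurs for $N=2$, $K=4$ and $P=3$. The construction arranges the desired symbols as in coded caching and recovers most of them from their images under the Frobenius map.
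\end{abstract}

\section{Introduction}

Private information retrieval (PIR)~\cite{chor} allows a user to obtain one of $K$ files from $N$ replicated servers while hiding its index from each of them. Sun and Jafar~\cite{pir} proved that the capacity, the largest ratio of desired to downloaded symbols, equals $(1+1/N+\cdots+1/N^{K-1})^{-1}$.

In \textbf{private computation (PC)}~\cite{pc,pfr}, the user asks for one linear combination of the files. The capacity is the same as that of PIR, however many combinations are allowed~\cite{pc}. In \textbf{multi-message PIR (MM-PIR)}~\cite{bu}, the user asks for $P$ files. For $P\ge K/2$ and a large enough field, the optimal download is $P+(K-P)/N$ files.

Gholami {\it et al.}~\cite{mmpc} combined the two models into \textbf{multi-message private computation (MM-PC)}, in which the user asks for $P$ linear combinations. They determined the capacity within a factor of $2$. They also improved on the natural baselines by a scheme built on coded caching~\cite{man} and cache-aided linear function retrieval~\cite{wan}, and they left open the problem of a converse specific to MM-PC. Upload and computation costs for multiple combinations are studied in~\cite{zhu}.

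All these schemes are linear. Sun and Jafar~\cite{multiround} pointed out that nonlinear coding gave no capacity advantage in the PIR models solved at the time, and showed that it gives none in multiround PIR either. Nonlinear PIR codes are known to reduce \emph{storage}~\cite{multiround,tian}, and linear codes are known to be insufficient for specially constructed networks~\cite{dfz,bkl}. MM-PC has uniform data, unconstrained storage and linear demands, so one might expect its capacity to be a question about linear schemes. We show that it is not.

\paragraph*{Contributions}
Our main result is a nonlinear MM-PC scheme over every finite field. To compare it with all linear schemes, we also prove a linear converse for the case where every combination may be requested. For $P$ close to $K$, the two results separate the download savings of linear and general schemes by a factor that can be polynomial in $K$. To our knowledge, no gap between capacity and linear capacity was previously known for retrieving files or their linear combinations from fully replicated, non-colluding servers without side information.

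Several ingredients are borrowed. The placement is that of~\cite{man}, and the alternating sums that carry our nonlinear symbols are of the kind used in~\cite{pc,wan,mmpc}. The queries use replicated secret sharing~\cite{isn}, whose compatibility with low-degree polynomials is standard in PIR~\cite{bik}. Redundant answers are removed by Slepian--Wolf coding~\cite{sw,cover}. The linear converse uses an averaged form of a classical fact about spaces of matrices of bounded rank~\cite{flanders}. The new ingredient is a polynomial of degree $p$, the characteristic, that exposes the $p$-th power of an unknown desired symbol and whose interference can be aligned across many such symbols.

\noindent{\bf Notation:} We write $[a]=\{1,\dots,a\}$, and $e_j$ is the $j$-th unit vector. For an ordered set $J$, $e_J=\bigwedge_{j\in J}e_j$ is the corresponding basis element of the exterior algebra. For subspaces $F,I$, we write $\dim(F\bmod I)=\dim(F+I)-\dim I$. Entropies are in $q$-ary units.

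\section{Problem setting}

We use the model of~\cite{mmpc}. Each of $N\ge2$ servers stores a uniformly random matrix $W\in\F^{K\times L}$, whose rows are the files. The characteristic of $\F$ is $p$. A public family of $M$ linear combinations of the files is given. The user selects $P$ independent members, with coefficient matrix $V\in\F^{P\times K}$, and wants $VW$. Throughout, $1\le P<K$ and
\[
m:=K-P .
\]
The \emph{full family} consists of all linear combinations. A scheme for the full family is also a scheme for any other family.

The user generates queries $Q=(Q_1,\dots,Q_N)$ independently of $W$. Server $n$ returns a function $A_n$ of $(Q_n,W)$, and we write $A=(A_1,\dots,A_N)$. Decodability means that, for every demand,
\begin{equation}\label{eq:dec}
H(VW\mid A,Q)=o(L).
\end{equation}
Privacy means that, for every $n$, the distribution of $(Q_n,A_n,W)$ does not depend on $V$.

Let $D$ be the expected total number of downloaded symbols. The \emph{rate} and the \emph{saving} are
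\begin{equation}\label{eq:rate}
R=\frac{PL}{D},\qquad \Delta=K-\frac DL,\qquad\text{so that}\qquad R=\frac{P}{K-\Delta}.
\end{equation}
Their suprema are denoted by $R^\star$ and $\Delta^\star$. A scheme is \emph{linear} if, for every value of $Q_n$, the answer $A_n$ is an $\F$-linear function of $W$. The file length, the query distribution and the answer lengths are unrestricted. The suprema over linear schemes are $R_\lin$ and $\Delta_\lin$. Downloading everything is private, and $D\ge PL-o(L)$ always holds. Therefore
\[
0\le\Delta_\lin\le\Delta^\star\le m .
\]

\section{Main Results}

We first bound what linear schemes can do.

\begin{theorem}[Linear schemes]\label{thm:lin}
Let $\beta=P/(P+N-1)$. For the full family,
\begin{equation}\label{eq:lin}
\Delta_\lin\le\sum_{j=1}^m(1-\beta^j)+\frac{N\beta}{q-1}
\le\frac{(N-1)m(m+1)}{2(P+N-1)}+\frac{N}{q-1}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lin}. The next theorem is our main result.

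\begin{theorem}[Nonlinear scheme]\label{thm:main}
Let $p$ be a prime and $s\ge1$ an integer. Put $N_1=2$, and $N_s=p^{s(s+1)/2}$ for $s\ge2$. There is a constant $c=c(p,s)>0$ such that, for every finite field of characteristic $p$, every $N\ge N_s$, all $1\le P<K$ and every family,
\begin{equation}\label{eq:main}
\Delta^\star\ge c\,m\left(\frac mK\right)^{3/(s+3)} .
\end{equation}
\end{theorem}

The scheme is described in Section~\ref{sec:general} and analyzed in Appendices~\ref{app:rate}, \ref{app:priv} and~\ref{app:batch}.

\begin{corollary}[Insufficiency of linear schemes]\label{cor}
Fix $q$ and $N\ge2$, take the full family, and let $K\to\infty$.
\begin{enumerate}
\item There is $\mu_0=\mu_0(p,N)>0$ such that $\liminf(R^\star-R_\lin)>0$ whenever $m/K\to\mu\in(0,\mu_0)$.
\item If $N\ge N_s$ and $m=\lceil\sqrt K\rceil$, then $\Delta_\lin=O(1)$ and $\Delta^\star=\Omega(K^{s/(2s+6)})$.
\end{enumerate}
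\end{corollary}
\begin{proof}
In the first case, $\limsup\Delta_\lin/K\le(N-1)\mu^2/(2-2\mu)$ and $\liminf\Delta^\star/K\ge c(p,1)\mu^{7/4}$. The latter is larger for small $\mu$, and \eqref{eq:rate} gives the claim. The second case follows by substitution in \eqref{eq:lin} and \eqref{eq:main}.
\end{proof}

\begin{remark}[Comparison with MM-PIR]
When only files can be requested, $P\ge K/2$ and the field is large, the saving is the fraction $1-1/N$ of the $m$ unwanted files~\cite{bu}. With the full family and $m/K\to\mu$ small, linear schemes save only a fraction $O(N\mu)$. By Theorem~\ref{thm:main}, nonlinear schemes save a fraction $\Omega(\mu^\epsilon)$ once $N$ is large in terms of $\epsilon$ and $p$. Thus the exponent of $\mu$ tends to its best possible value, zero, as $N$ grows.
\end{remark}

The constant $c(p,s)$ that we obtain is small. However, the phenomenon does not require large parameters.

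\begin{theorem}[A small instance]\label{thm:small}
Let $N=2$, $K=4$, $P=3$, and let $q\ge256$ be a power of $2$. For the full family,
\[
R_\lin\le\frac{3}{\frac{15}4-\frac{3}{2(q-1)}}<0.802<\frac{3}{4-\frac5{19}\cdot\frac{q-1}{q+1}}\le R^\star .
\]
As $q$ grows, the two bounds tend to $4/5$ and $57/71$.
\end{theorem}

\section{The Nonlinear Scheme Through an Example}\label{sec:example}

We prove Theorem~\ref{thm:small}. The upper bound is \eqref{eq:lin} with $\beta=3/4$. For the lower bound, we first treat demands $V=[I\ \ T]$ with a secret $T\in\F^{3}$. Write a column of $W$ as $\bw=(\bx;z)$ with $\bx\in\F^3$. The user wants $\by=\bx+Tz$ for every column. All computations in this section are in characteristic $2$.

Take $L=19$. The columns $\bw_1,\dots,\bw_5$ are called \emph{main}, and the other $14$ are \emph{auxiliary}. Let $y_{jc}$ be entry $j$ of $\by_c$. The first three columns form a matrix $W_0=(X;Z)$, where $X$ is $3\times3$ and $Z$ is a row. Put $Y=X+TZ$.

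\textbf{Step 1: Queries.} The user picks $T_1$ uniformly, sets $T_2=T+T_1$, and sends $T_n$ to server $n$. Each query is uniform whatever $T$ is.

\textbf{Step 2: Linear retrieval.} An entry $y_{jc}$ can be retrieved by spending one auxiliary column $\bw^\circ$. Server 1 sends the four symbols $\bw^\circ+T_{1,j}\bw_c$, and server 2 sends $z^\circ+x_{jc}+T_{2,j}z_c$. Adding the latter to the last symbol of server 1 gives $y_{jc}$. A sum of entries is retrieved in the same way, with a single auxiliary column.

We do this for $y_{14},y_{24},y_{25}$, and for the eight entries of $\bar Y=Y+y_{11}I$ other than its $(1,1)$ entry, which is zero. This spends $11$ columns and $55$ symbols. Afterwards $\bar Y=C_1+C_2$, where the matrix $C_n$ is known to both server $n$ and the user. The symbol $y_{11}$ is still missing.

\textbf{Step 3: Quadratic retrieval.} For $3\times3$ matrices define
\[
\Phi(C)=\sum_{i<j}(c_{ii}c_{jj}+c_{ij}c_{ji}),\qquad C^\#=C+\tr(C)I .
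\]
Direct expansion gives $\Phi(C+C')=\Phi(C)+\Phi(C')+\tr(C'C^\#)$, as well as
\[
\Phi(tI)=t^2,\quad \Phi(TZ)=0,\quad \tr C^\#=0,\quad I^\#=0,\quad Z(TZ)^\#=0 .
\]
Since $X+C_2=C_1+y_{11}I+TZ$ and $TZ=X+\bar Y+y_{11}I$, we obtain
\begin{align}
Z(X+C_2)^\#&=ZC_1^\#,\label{eq:ex1}\\
\Phi(X+C_2)&=y_{11}^2+\Phi(C_1)+\tr(\bar YC_1^\#)+\tr(XC_1^\#).\label{eq:ex2}
\end{align}
Let $W'=(X';Z')$ consist of the last three auxiliary columns. Define symmetric matrices with zero diagonal by $J_4u=(0,u_3,u_2)^\top$ and $J_5u=(u_3,0,u_1)^\top$. With sums over $c\in\{4,5\}$, the servers send
\begin{align*}
\text{server 1:}\quad&(\hat X;\hat Z)=W'+W_0C_1^\#+\textstyle\sum_c\bw_cT_1^\top J_c&&(12\text{ symbols}),\\
\text{server 2:}\quad&f=Z'+Z(X+C_2)^\#+\textstyle\sum_c(\bx_c+T_2z_c)^\top J_c&&(3\text{ symbols}),\\
&F=\Phi(X+C_2)+\tr X'+\textstyle\sum_cT_2^\top J_c\bx_c&&(1\text{ symbol}).
\end{align*}

\textbf{Step 4: Decoding.} By \eqref{eq:ex1},
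\[
f+\hat Z=\textstyle\sum_c\by_c^\top J_c=(y_{35},\ y_{34},\ y_{24}+y_{15}).
\]
Together with Step 2, this gives $\by_4$ and $\by_5$. By \eqref{eq:ex2} and $T^\top J_cT=0$,
\[
F+\tr\hat X=y_{11}^2+\Phi(C_1)+\tr(\bar YC_1^\#)+\textstyle\sum_cT^\top J_c\by_c .
\]
Every term except $y_{11}^2$ is known, and squaring is a bijection of $\F$. The user therefore has $\by$ for all main columns. Each auxiliary column was sent in full, plus a known combination of main columns, so its $\by$ follows too.

\begin{remark}[Rate calculation]
The download is $55+16=71$ symbols out of $KL=76$, so the saving is $5/19$. Lemma~\ref{lem:red} below extends the scheme to all demands and retains at least the fraction $(q-1)/(q+1)$ of this saving. This proves Theorem~\ref{thm:small}.
\end{remark}

\begin{remark}[Source of the gain]
The symbol $F$ delivers a desired symbol without adding interference. That symbol enters only through its square, whose derivative is zero, so it would be lost if the answers were linearized. The general scheme obtains most desired symbols of the main columns in this way, and lets many of them share each auxiliary column.
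\end{remark}

\section{The Nonlinear Scheme: The General Case}\label{sec:general}

We may assume $N=N_s$, since further servers can be left idle. Steps 1--6 construct a \emph{systematic protocol}. This means a zero-error scheme, with some file length $L_0$, for the demands $[I\ \ T]$ with $T\in\F^{P\times m}$, in which the distribution of each query does not depend on $T$. A column is written $\bw=(\bx;\bz)$ with $\bx\in\F^P$ and $\bz\in\F^m$, and the user wants $\by=\bx+T\bz$. Let $Y=[I\ \ T]W$. Step 7 removes the restriction on the demand.

\textbf{Step 1: Queries.} The user draws $T_1,\dots,T_N$ uniformly subject to $T_1+\cdots+T_N=T$. Each server receives all of these matrices but one, and a different one is withheld from each server.

The answers form a fixed list of functions of $(W,T_1,\dots,T_N)$, which we call \emph{requests}. We build this list in order, but it is answered in a single round. A function of $(W,T_1,\dots,T_N)$ is called
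\begin{itemize}
\item \emph{$\sigma$-local}, for $\sigma\subseteq[N]$, if it depends only on $W$ and $(T_n)_{n\in\sigma}$;
\item \emph{known}, if it is a function of $T_1,\dots,T_N$ and the requests listed so far;
\item \emph{$r$-shared}, if it equals $\sum_{|\sigma|\le r}a_\sigma$, where each $a_\sigma$ is known and $\sigma$-local.
\end{itemize}
A $\sigma$-local function with $|\sigma|<N$ can be computed by some server, so it may be requested. The entries of $T$ are $1$-shared. Linear combinations of $r$-shared functions, with constant coefficients, are $r$-shared. The product of an $r$-shared and an $r'$-shared function is $(r+r')$-shared. Finally, the $p$-th root of an $r$-shared function is $r$-shared, because taking $p$-th roots is an additive bijection of $\F$.

\textbf{Step 2: Initialization.} The \emph{main} columns form $B=(P!)^2$ blocks $W_b=(X_b;Z_b)$ of $m$ columns each. Thus $Z_b$ is square. Put $Y_b=X_b+TZ_b$. All other columns are \emph{auxiliary}, and $L_0$ is chosen so that there are exactly as many as we spend. Every request will be of one of three kinds.
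\begin{itemize}
\item A \emph{revealed column} is a fresh auxiliary column plus a linear combination of main columns with known coefficients. All $K$ entries are requested.
\item An \emph{informative symbol} is a function of $Y$, of $T_1,\dots,T_N$ and of earlier requests.
\item A \emph{leakage symbol} is any other requested symbol.
\end{itemize}
We begin by requesting $Z_b-Z_b^\top$ for every block. This takes $B\binom m2$ leakage symbols.

\textbf{Step 3: The linear operation.} A \emph{position} $(j,b)$ is row $j\in[P]$ of block $b$. Its \emph{value} is $Y_b^\top e_j\in\F^m$.

\begin{lemma}\label{lem:linop}
The sum of the values of any set of positions can be made $1$-shared using $N$ auxiliary columns and no further leakage.
\end{lemma}
\begin{proof}
Take fresh columns $\bw_1,\dots,\bw_N$. With sums over the given positions, reveal the $\{n\}$-local columns $\hat\bw_n=\bw_n+\sum_{(j,b)}W_bT_n^\top e_j$. Then request $f=\sum_{(j,b)}X_b^\top e_j-\sum_n\bz_n$. We have
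\[
\sum_{(j,b)}Y_b^\top e_j=f+\sum_n\hat\bz_n-\sum_{(j,b)}(Z_b-Z_b^\top)T^\top e_j .
\]
The right side is $1$-shared. The same identity shows that $f$ is informative.
\end{proof}

\textbf{Step 4: The polynomial operation.} Put $h=2p-2$, and let $\cR\subseteq[P]$ have size $\nu$. A \emph{task} on $\cR$ consists of disjoint nonempty sets $G_0,\dots,G_h\subseteq\cR$, whose union $J$ is its \emph{support}, and one main column $\bw_j$ for each $j\in J$. Write $y_{j'j}$ for entry $j'$ of $\by_j$, and $t(G)=\sum_{j\in G}y_{jj}$. The \emph{inputs} of the task are
\[
y_{j'j}\quad(j\in J,\ j'\in\cR\setminus\{j\}),\qquad t(G_0\cup G_g)\quad(g\in[h]).
\]
Its \emph{output} is $t(G_0)$. A \emph{batch of type $(\nu,i)$} consists of one task with support $J$ for each $i$-subset $J$ of $\cR$.

\begin{lemma}\label{lem:batch}
Consider a batch of type $(\nu,i)$ whose inputs are $r$-shared. Let $\alpha=i/(\nu-i+1)$, and assume $m\alpha\le1$.
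\begin{enumerate}
\item If $(p-1)r<N$, all outputs can be made $pr$-shared.
\item If $N=2$ and $r=1$, all outputs can be made known.
\end{enumerate}
In either case, the cost per task is at most $2^N\alpha$ auxiliary columns and $2^N(m\alpha)^2$ leakage symbols.
\end{lemma}

The proof is in Appendix~\ref{app:batch}. The linear operation costs $N/m$ auxiliary columns per symbol, so the polynomial operation is much cheaper when $\nu\gg im$.

\textbf{Step 5: Placement.} Set
\begin{equation}\label{eq:par}
k=\left\lceil(K/m)^{1/(s+3)}\right\rceil\ge2,\qquad \Gamma=s^22^{N+4}h^{s+1},
\end{equation}
and for $d\in[s+1]$ put $\nu_d=\Gamma mk^{d+2}$ and $P_d=\min\{P,\nu_d-1\}$. Since $\nu_{s+1}\ge K$, we have $P_{s+1}=P$.

Assign each ordering of $[P]$ to $P!$ blocks. The positions of a block are retrieved in its order, in phases. In phase $0$, Lemma~\ref{lem:linop} is applied separately to each of the first $P_1$ positions of every block. Phase $d\in[s]$ retrieves the positions in places $P_d+1,\dots,P_{d+1}$, which we call \emph{new}. It is skipped if $\nu_d>P$.

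Fix a phase $d\ge1$ that is not skipped, and write $\nu=\nu_d$, so that $P_d=\nu-1$. Give a new position $(j,b)$ the label $(\cR,j)$, where $\cR$ consists of $j$ and the first $\nu-1$ rows in the order of $b$. Every label occurs exactly
\[
P!\,(\nu-1)!\,(P_{d+1}-P_d)\,(P-\nu)!
\]
times. We can therefore partition the new positions into \emph{groups}, where a group on $\cR$ contains one position $(j,b_j)$ with label $(\cR,j)$ for each $j\in\cR$. The number of groups on each $\cR$ is divisible by $\nu!$. As in coded caching, the rows $\cR\setminus\{j\}$ of block $b_j$ have already been retrieved.

\textbf{Step 6: Retrieval within the groups.} We build a tree of partitions of $[\nu]$ with levels $0,\dots,d$. The root is the partition into singletons. A partition at level $l<d$ has $\nu/k^l$ parts of size $k^l$. Label its parts by
\[
(u,v)\in\mathbb{Z}_{\nu/k^{l+1}}\times\{0,\dots,k-1\}.
\]
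For $g\in[h]$, its $g$-th child is obtained by merging the parts with equal $u+gv$. Two distinct parts are merged in at most one child. Indeed, merging in two children $g\ne g'$ would force $(g-g')(v-v')\equiv0$ modulo $\nu/k^{l+1}$. As $|(g-g')(v-v')|<hk\le\nu/k^{l+1}$, this gives $v=v'$, and then $u=u'$.

Each group on $\cR$ receives a copy of this tree through a bijection $[\nu]\to\cR$. All $\nu!$ bijections are used equally often.

\textbf{6.1: Level $d$.} For every group and every part $G$ of a level-$d$ partition, apply Lemma~\ref{lem:linop} to $\{(j,b_j):j\in G\}$.

\textbf{6.2: Levels $l=d-1,\dots,0$.} Form a task for every group, every level-$l$ partition, every part $G_0$ of that partition, and every column number in $[m]$. In this task, $G_0\cup G_g$ is the part of the $g$-th child that contains $G_0$, and $\bw_j$ is the column with that number in block $b_j$. The sets $G_0,\dots,G_h$ are nonempty, and they are disjoint by the property just proved. The support has size
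\begin{equation}\label{eq:i}
i_l=k^l\bigl(1+h(k-1)\bigr)\le hk^{l+1}.
\end{equation}
Since all bijections occur equally often, all $i_l$-subsets of $\cR$ occur equally often as supports. The level-$l$ tasks on $\cR$ thus split into batches of type $(\nu,i_l)$. Apply Lemma~\ref{lem:batch} to each batch.

\textbf{Step 7: Arbitrary demands and reducing download.} The user hides the demand by a random change of basis, and the servers compress their answers jointly. Appendix~\ref{app:priv} gives the details and proves the following.

\begin{lemma}\label{lem:red}
Suppose that a systematic protocol satisfies $H(A\mid Q)\le(K-\delta)L_0$ for every $T$, where $\delta\ge0$. Let $\theta_0=\prod_{j=1}^m(1-q^{-j})$. Then, for every family,
\[
\Delta^\star\ge\frac{\theta_0}{2-\theta_0}\,\delta\ge\frac\delta7 .
\]
\end{lemma}

\section{Conclusion}

When all linear combinations may be requested and $P/K$ is a constant close enough to $1$, linear schemes miss the MM-PC capacity for large $K$. This holds over every finite field and for every fixed $N\ge2$. Consequently, no refinement of index assignment, sign assignment or linear compression can achieve the capacity for all parameters.

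We have not determined the capacity exactly. We do not know whether a fixed number of servers can make the exponent in \eqref{eq:main} arbitrarily small, or whether nonlinear coding helps when $P=2$ or when $P$ is much smaller than $K$. Our general scheme needs very long files, and Step 7 gives vanishing rather than zero error.

\appendices

\section{Proof of decodability and rate calculation}\label{app:rate}

We first check the hypotheses of Lemma~\ref{lem:batch}. At level $l<d$ of phase $d$, \eqref{eq:par} and \eqref{eq:i} give $i_l\le\nu/2$. Hence
\begin{equation}\label{eq:alpha}
\alpha\le\frac{2hk^{l+1}}{\nu},\qquad m\alpha\le\frac{2h}{\Gamma k^2}\le1 .
\end{equation}
The inputs $y_{j'j}$ of a task were retrieved in earlier phases. The inputs $t(G_0\cup G_g)$ were retrieved at level $l+1$ of the current phase.

Over all phases, Step 6.2 runs through at most $s(s+1)/2$ levels. If $s=1$, there is at most one level, its inputs are $1$-shared, and part 2 of the lemma applies. If $s\ge2$, then by induction everything retrieved after $e$ such levels is $p^e$-shared. So all inputs are $r$-shared with $r\le N_s/p$, and part 1 applies.

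The outputs at level $0$ are the individual entries of the new positions. Since $P_{s+1}=P$, every $Y_b$ is known at the end. Applying $[I\ \ T]$ to a revealed column and subtracting a known combination of main $\by$'s gives $\by$ for the corresponding auxiliary column. Thus $Y$ is decoded without error.

Next we count costs per block. Phase $0$ uses at most $N\Gamma mk^3$ auxiliary columns per block. Phase $d$ has at most $\nu_{d+1}/\nu_d=k$ groups per block. Each group needs $h^d\nu/k^d=h^d\Gamma mk^2$ linear operations, so Step 6.1 uses at most $Nh^d\Gamma mk^3$ auxiliary columns per block.

At level $l<d$ there are at most $k\cdot mh^l\nu/k^l$ tasks per block. By Lemma~\ref{lem:batch} and \eqref{eq:alpha}, they use at most $2^{N+1}h^{l+1}mk^2$ auxiliary columns per block. Their leakage per block is at most
\[
\frac{2^{N+2}h^{l+2}m^3k^{l+3}}{\nu}\le\frac{2^{N+2}h^{s+1}m^2}{\Gamma}=\frac{m^2}{4s^2},
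\]
where we used $l+3\le d+2$. There are at most $s^2$ pairs $(d,l)$. Therefore
\begin{equation}\label{eq:L}
L_0\le C\,Bmk^3
\end{equation}
for a constant $C=C(p,s)$. The total leakage, including Step 2, is at most $B\binom m2+Bm^2/4\le\frac34Bm^2$.

Finally we bound the entropy of the answers. Condition on $Y$ and $Q$, and apply the chain rule to the requests in order. An informative symbol contributes $0$, and a leakage symbol contributes at most $1$. A revealed column $\hat\bw$ contributes at most $m$, because $\hat\bx+T\hat\bz$ is determined by $Y$ and its known coefficients. There are $L_0-Bm$ revealed columns, so
\[
H(A\mid Q)\le PL_0+m(L_0-Bm)+\tfrac34Bm^2=KL_0-\tfrac14Bm^2 .
\]
By \eqref{eq:L} and $k\le2(K/m)^{1/(s+3)}$, the entropy hypothesis of Lemma~\ref{lem:red} holds with
\[
\delta=\frac{m}{4Ck^3}\ge\frac{m}{32C}\left(\frac mK\right)^{3/(s+3)} .
\]
This gives Theorem~\ref{thm:main} with $c=1/(224C)$.

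\section{Proof of privacy and of Lemma~\ref{lem:red}}\label{app:priv}

In Step 1, each server sees $N-1$ independent uniform matrices, whatever $T$ is. So the construction is indeed a systematic protocol. We now prove Lemma~\ref{lem:red}.

Fix a demand $V$. Call $G\in GL_K(\F)$ \emph{good} if the first $P$ columns of $VG^{-1}$ are independent, and \emph{bad} otherwise. For good $G$, there is a unique $T$ such that $VG^{-1}$ and $[I\ \ T]$ have the same row space. Retrieving $VW$ is then equivalent to retrieving $[I\ \ T]GW$.

For uniform $G$, the row space of $VG^{-1}$ is a uniform $P$-dimensional subspace. Hence $G$ is good with probability
\[
\theta=q^{Pm}\Big/\binom KP_q=\prod_{j=1}^m\frac{1-q^{-j}}{1-q^{-P-j}}\ge\theta_0>\frac14,
\]
and $T$ is uniform given that $G$ is good.

A \emph{regular} query consists of $G$ and a query of the systematic protocol, to be answered on the data $GW$. A \emph{trivial} query contains no parameters and asks for all of $W$. Put $a=1/(2-\theta)$. The user chooses one of three modes.
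\begin{itemize}
\item With probability $a\theta$, it draws a uniform good $G$ and sends regular queries for the corresponding $T$ to all servers.
\item With probability $a(1-\theta)$, it draws a uniform bad $G$. Server 1 gets a regular query generated with $T=0$, and the others get the trivial query.
\item With probability $a(1-\theta)$, it draws a uniform bad $G$. Server 1 gets the trivial query, and the others get regular queries generated with $T=0$.
\end{itemize}
Each server receives a regular query with probability $a$. Given this event, $G$ is uniform on $GL_K(\F)$, and the rest of the query is independent of $G$ and has a fixed distribution. So the distribution of each query does not depend on $V$. In every mode the answers determine $VW$, and they are functions of $W$ given $Q$. Therefore
\[
H(A\mid Q)\le(K-a\theta\delta)L_0 .
\]

It remains to reduce the download to this entropy. Let $\rho_n=H(A_n\mid A_1,\dots,A_{n-1},Q)$. Given $Q$, the answers are equivalent to functions of the uniform matrix $GW$ that depend only on the mode and the systematic queries. The joint distribution of these does not depend on $V$, so neither does $\rho_n$.

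Repeat the scheme independently on $\ell$ segments of the files, so that $L=\ell L_0$. We use the random binning form of the Slepian--Wolf theorem~\cite{sw,cover}. It states that if $\ell$ i.i.d.\ copies of a finite source are assigned to uniformly random bins, at any rate above the conditional entropy of the source given the decoder's side information, then the average decoding error tends to zero.

Let server $n$ send a bin index of $\lceil\ell(\rho_n+\epsilon)\rceil$ symbols for its $\ell$ answers. The user decodes the servers in order. There are finitely many demands, so some fixed choice of bins has vanishing error for all of them at once. Fano's inequality gives \eqref{eq:dec}. Each answer is a fixed function of $W$ and of a query that is independent of $W$ and has a demand-independent distribution, so privacy is perfect. Letting $\epsilon\to0$ gives $\Delta^\star\ge\theta\delta/(2-\theta)$, which proves the lemma.

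\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

We need the following averaged statement about a pair of linear maps.

\begin{lemma}\label{lem:pencil}
Let $\phi_0,\psi_0:\cB\to E$ be linear maps of finite-dimensional $\F$-spaces. Let $(\phi,\psi)$ be obtained from $(\phi_0,\psi_0)$ by a uniformly random invertible $2\times2$ matrix. Put $I=\phi(\cB)$ and $F=\psi(\ker\phi)$. Then
\[
(q-1)\,\E\dim(F\bmod I)\le\E\dim I-\E\dim F .
\]
\end{lemma}
\begin{proof}
Both spaces depend only on the point $\lambda$ of the projective line given by the coefficients of $\phi$. Denote them by $I_\lambda,F_\lambda$, and put $d_\lambda=\dim(F_\lambda\bmod I_\lambda)$. For $\lambda\ne\lambda'$ we have $F_\lambda\subseteq I_{\lambda'}$, since $\psi$ may be chosen to correspond to $\lambda'$. In particular, adding $F_\lambda$ to any sum of the other spaces $F_{\lambda'}$ increases the dimension by at least $d_\lambda$. For distinct $\lambda_0,\lambda_1$ it follows that
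\[
\dim I_{\lambda_0}\ge\dim\sum_{\lambda\ne\lambda_0}F_\lambda\ge\dim F_{\lambda_1}+\sum_{\lambda\ne\lambda_0,\lambda_1}d_\lambda .
\]
The last sum has $q-1$ terms. Average over $(\lambda_0,\lambda_1)$.
\end{proof}

Fix a linear scheme, and identify linear forms in $W$ with $\F^K\otimes\F^L$. Choose a uniformly random ordered basis $v_1,\dots,v_K$ of $\F^K$, and let the demand be $v_{m+1},\dots,v_K$. Let $\cA_n$ be the span of the forms sent by server $n$, and let $\cA=\sum_n\cA_n$. By privacy, each $\cA_n$ is independent of the basis.

Write a form as $\sum_lv_l\otimes\pi_l$, which defines linear maps $\pi_l$ with values in $\F^L$. For a subspace $\cB$, let $\cB^{(j)}=\cB\cap\ker\pi_1\cap\cdots\cap\ker\pi_j$ and $r_j(\cB)=\dim\cB-\dim\cB^{(j)}$. Put
\[
x_j=\E\,r_j(\cA),\qquad g_j=\sum_n\E\dim\pi_j(\cA_n^{(j-1)}) .
\]
Then $x_0=0$ and $0\le g_j\le NL$. The space $\cA^{(m)}$ consists of the desired forms that the user can compute. So \eqref{eq:dec} gives $\E\dim\cA^{(m)}=PL-o(L)$, and hence
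\begin{equation}\label{eq:D}
D\ge\E\dim\cA=PL+x_m-o(L).
\end{equation}

Fix $j\in[m]$. The subspace $\sum_n\cA_n^{(j)}$ has codimension at most $\sum_nr_j(\cA_n)\le Nr_j(\cA)$ in $\cA$. Its codimension in $\cA^{(j)}$ is therefore at most $(N-1)r_j(\cA)$. The map $(\pi_{m+1},\dots,\pi_K)$ is injective on $\cA^{(m)}\subseteq\cA^{(j)}$. With $F_{n,l}=\pi_l(\cA_n^{(j)})$, we get
\[
\dim\cA^{(m)}\le(N-1)r_j(\cA)+\sum_{l>m}\dim\sum_nF_{n,l}.
\]
All the spaces $I_n=\pi_j(\cA_n^{(j-1)})$ lie in $\pi_j(\cA^{(j-1)})$, which has dimension $r_j(\cA)-r_{j-1}(\cA)$. Taking expectations,
\begin{equation}\label{eq:step}
PL-o(L)\le(N-1)x_j+P(x_j-x_{j-1})+\sum_{l>m}\sum_n\E\dim(F_{n,l}\bmod I_n).
\end{equation}

Fix $n$ and $l>m$, and replace $(v_j,v_l)$ by a uniformly random basis of their span. This preserves the joint distribution of $\cA_n$ and the basis. It fixes $\cA_n^{(j-1)}$, and it acts on $(\pi_j,\pi_l)$ by a uniformly random invertible matrix. So Lemma~\ref{lem:pencil} applies with $\cB=\cA_n^{(j-1)}$. Moreover, $\sum_n\E\dim I_n=g_j$, and exchanging $v_l$ with $v_{j+1}$ shows that $\sum_n\E\dim F_{n,l}=g_{j+1}$. Thus $g_j\ge g_{j+1}$, and the double sum in \eqref{eq:step} is at most $P(g_j-g_{j+1})/(q-1)$. Rearranging,
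\[
x_j\ge\beta\left(L+x_{j-1}-\frac{g_j-g_{j+1}}{q-1}\right)-o(L).
\]
Iterating, and using $\sum_{j=1}^m(g_j-g_{j+1})\le NL$, we obtain
\[
x_m\ge L\sum_{j=1}^m\beta^j-\frac{\beta NL}{q-1}-o(L).
\]
With \eqref{eq:D}, this is the first inequality in \eqref{eq:lin}. The second follows from $1-\beta^j\le j(1-\beta)$.

\section{Proof of Lemma~\ref{lem:batch}}\label{app:batch}

Fix a task with support $J$ of size $i$. Let $v=(v_j)_{j\in J}$ be vectors in $\F^{\cR}\oplus\F^m$. For $S\subseteq J$, let $v[S]$ be the wedge product obtained from $e_J$ by replacing $e_j$ with $v_j$ for every $j\in S$. Define
\begin{equation}\label{eq:Psi}
\Psi(v)=\sum_S(-1)^{|S\setminus G_0|}\,v[S],
\end{equation}
where $S$ runs over the $p$-subsets of $J$ that meet each of the $2p-1$ sets $G_0,\dots,G_h$ at most once.

\begin{lemma}\label{lem:id}
Suppose that scalars $\delta_j$ satisfy $\sum_{j\in G_0}\delta_j=t$ and $\sum_{j\in G_g}\delta_j=-t$ for all $g\in[h]$. Then
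\[
\Psi\bigl((v_j+\delta_je_j)_j\bigr)=\Psi(v)+t^pe_J .
\]
The identity remains valid with scalars in any commutative $\F$-algebra.
\end{lemma}
\begin{proof}
Adjoin commuting variables $\xi_0,\dots,\xi_h$ with $\xi_g^2=0$. Put $\eta_j=\xi_0$ for $j\in G_0$, and $\eta_j=-\xi_g$ for $j\in G_g$ with $g\ge1$. Let $\Lambda$ be the linear map that sums the coefficients of the degree-$p$ monomials in $\xi$. Then $\Psi(v)=\Lambda\bigl(\bigwedge_{j\in J}(e_j+\eta_jv_j)\bigr)$. Since $\eta_j^2=0$,
\[
e_j+\eta_j(v_j+\delta_je_j)=(1+\eta_j\delta_j)(e_j+\eta_jv_j).
\]
So the shift multiplies the wedge product by $\prod_j(1+\eta_j\delta_j)=\prod_{g=0}^h(1+t\xi_g)$.

A nonzero monomial of degree $p-u$, with $0\le u\le p$, omits $p-1+u$ of the variables. After multiplication by this product, its image under $\Lambda$ is $\binom{p-1+u}{u}t^u$. Modulo $p$, the binomial coefficient is $0$ for $0<u<p$ and $1$ for $u\in\{0,p\}$. Monomials of degree above $p$ contribute nothing. The terms with $u=0$ give $\Psi(v)$, and the term with $u=p$ gives $t^pe_J$.
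\end{proof}

From now on, $\bx_j$, $\by_j$, $T\bz_j$ and the $\bx$-parts of auxiliary columns are restricted to the rows in $\cR$. Choose an element $j_g\in G_g$ for each $g\in[h]$. Define $a_j\in\F^{\cR}$ to agree with $\by_j$ outside entry $j$. Its entry $j$ is $t(G_0\cup G_g)$ if $j=j_g$ for some $g$, and $0$ otherwise. Then $a=(a_j)_{j\in J}$ is $r$-shared. Also $\by_j=a_j+\delta_je_j$, where the $\delta_j$ satisfy the hypothesis of Lemma~\ref{lem:id} with $t=t(G_0)$.

Write $a=a'+a''$. In part 1 of Lemma~\ref{lem:batch}, take $a''=0$. In part 2, take $a'$ known and $\{1\}$-local, and $a''$ known and $\{2\}$-local. Expand by degree in $v$:
\begin{equation}\label{eq:taylor}
\Psi(a'+v)=\Psi(a')+\sum_{j\in J}v_j\wedge\gamma_j+\sum_{u=2}^p\Psi_u(v).
\end{equation}
Here $\gamma_j=\sum_I\gamma_{j,I}e_I$, where $I$ runs over the $(i-1)$-subsets of $\cR$ and $\gamma_{j,I}$ is a polynomial of degree $p-1$ in $a'$. The term $\Psi_u$ has degree $u$ in $v$ and degree $p-u$ in $a'$.

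Apply Lemma~\ref{lem:id} at $a'$ with the shifts $\lambda\delta_j$, where $\lambda$ is an indeterminate. Comparing coefficients of $\lambda$ gives $\sum_j\delta_je_j\wedge\gamma_j=0$. Now
\[
\bx_j-a_j''=a_j'-T\bz_j+\delta_je_j,\qquad -T\bz_j=\bx_j-a_j-\delta_je_j .
\]
Lemma~\ref{lem:id} and \eqref{eq:taylor} therefore yield
\begin{equation}\label{eq:key}
\Psi(\bx-a'')=t^pe_J+\Psi(a')+\sum_{j\in J}(\bx_j-a_j)\wedge\gamma_j+\sum_{u=2}^p\Psi_u(-T\bz).
\end{equation}

We now list the requests for the whole batch. Below, $\sum_J$ runs over its tasks, each with its own $\Psi$, $a$, $\gamma$, columns and output $t_J$.

\textbf{Revealed columns.} Write $\gamma_{j,I}=\sum_\sigma\gamma_{j,I,\sigma}$ with known, $\sigma$-local terms. In part 1 we can take $|\sigma|\le(p-1)r<N$. In part 2 we need only $\sigma=\{1\}$. For each pair $(I,\sigma)$, take one fresh column and reveal the $\sigma$-local column
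\[
\hat\bw_{I,\sigma}=\bw_{I,\sigma}+\sum_J\sum_{j\in J}\gamma_{j,I,\sigma}\bw_j .
\]
This spends at most $2^N\binom{\nu}{i-1}=2^N\alpha\binom\nu i$ auxiliary columns.

\textbf{Leakage symbols.} Regard each $\bz_j$ as a vector in the second summand of $\F^{\cR}\oplus\F^m$. For $2\le u\le p$, the element $\sum_J\Psi_u(\bz)$ lies in the component $\bigwedge^{i-u}\F^{\cR}\otimes\bigwedge^u\F^m$. It has degree $p-u$ in the $a'$ of the tasks, with coefficients that depend only on $W$. Hence it equals $\sum_\sigma\Theta_{u,\sigma}$, with $\sigma$-local terms in the same component. Here $|\sigma|\le(p-u)r$ in part 1, and $\sigma=\{1\}$ in part 2. Request every $\Theta_{u,\sigma}$. Since $\binom{\nu}{i-u}\le\alpha^u\binom\nu i$ and $m\alpha\le1$, the number of symbols is at most
\[
2^N\sum_{u=2}^p\binom{\nu}{i-u}\binom mu\le2^N\binom\nu i\sum_{u\ge2}\frac{(m\alpha)^u}{u!}\le2^N(m\alpha)^2\binom\nu i .
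\]

\textbf{Informative symbols.} Request the $\binom\nu i$ coordinates of
\[
F=\sum_J\Psi(\bx-a'')+\sum_{I,\sigma}\bx_{I,\sigma}\wedge e_I .
\]
This is $\emptyset$-local in part 1 and $\{2\}$-local in part 2.

Let $\tau$ be the map on exterior powers induced by $(\bx,\bz)\mapsto\bx-T\bz$. It sends $\Psi_u(\bz)$ to $\Psi_u(-T\bz)$. On $\bigwedge^{i-u}\F^{\cR}\otimes\bigwedge^u\F^m$, its coefficients are polynomials of degree $u$ in $T$. Summing \eqref{eq:key} over the batch gives
\begin{equation}\label{eq:final}
\sum_Jt_J^p\,e_J=F-\sum_{I,\sigma}\hat\bx_{I,\sigma}\wedge e_I-\sum_{u,\sigma}\tau(\Theta_{u,\sigma})-\sum_J\Bigl(\Psi(a')-\sum_{j\in J}a_j\wedge\gamma_j\Bigr).
\end{equation}
The left side is a function of $Y$, and the three sums on the right were known before $F$ was requested. So $F$ is indeed informative. The $e_J$ are distinct basis vectors, so \eqref{eq:final} determines every $t_J^p$, and hence every $t_J$. This proves part 2.

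In part 1, the four terms on the right of \eqref{eq:final} are all $pr$-shared. The first is known and $\emptyset$-local, and the second is $(p-1)r$-shared. Each summand of the third is $((p-u)r+u)$-shared. The fourth is a polynomial of degree $p$ in $r$-shared functions. Thus every $t_J^p$ is $pr$-shared, and so is its $p$-th root $t_J$. Dividing the costs above by the number $\binom\nu i$ of tasks completes the proof.

\end{document}
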